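# Maximum nullity and the number of leaders for systems defined on directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of leaders controls every linear system defined on a directed graph exactly when it is a zero forcing set. We prove that the zero forcing number of every directed graph is $O(M^3\log(M+1))$, where $M$ is the largest nullity of a real matrix with that graph and arbitrary diagonal. Hence, if many leaders are needed to control all systems on a graph at once, then a single system already needs polynomially many inputs. The same bound holds for the minimum number of leaders when the signs of some or all off-diagonal weights are prescribed, with or without symmetry, and $M$ is taken over the restricted class. Consequences are drawn for directed consensus networks with positive weights and for the minimum rank of square zero–nonzero patterns.

## I. Introduction

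The graph of a networked system is usually known much better than its weights. Much work has therefore gone into deciding controllability of
$$\dot x=Xx+Uu$$
from the graph alone. Here the off-diagonal pattern of $X$ is given by a directed graph $G$, and $U$ selects the vertices that receive inputs, called leaders.

One line of research asks for leaders that work for all weights [2], [3]. For matrices with unconstrained diagonal, Monshizadeh, Zhang and Camlibel [1] showed that these leader sets are the zero forcing sets. Their minimum size is thus the zero forcing number $Z(G)$. When the signs of the weights are known, other leader sets may work as well [4], and signed forcing rules give sufficient conditions [5], [6].

A second line concerns the maximum nullity $M(G)$ of the matrices with graph $G$. A matrix of nullity $M$ cannot be controlled with fewer than $M$ inputs, and $M(G)\le Z(G)$ is a basic inequality of minimum rank theory [7], [8]. Equality holds for directed trees [8], but not in general. In the opposite direction, Cameron, Janssen, Mathew and Zhang [9] bounded the zero forcing number of an undirected graph in terms of its pathwidth and its number of disjoint forts. Colin de Verdière [10] related nullity to treewidth, and Arav and van der Holst [11] studied a directed analogue. We are not aware of an earlier bound on the number of leaders in terms of maximum nullity alone, either for general directed graphs or under sign constraints.

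In this paper, we prove that every directed graph satisfies
$$M(G)\le Z(G)\le 2^{10}\,(M(G)+1)^3\log_2(M(G)+1).$$
The bound does not involve the number of vertices. Up to a polynomial, multiple eigenvalues are therefore the only reason why a graph can require many leaders. With larger constants, the same is true for every prescription of off-diagonal signs and for the corresponding symmetric classes, the diagonal being free throughout. This includes the same-sign class that was shown in [1] not to be sufficiently rich.

The proof has three parts. First, we replace leaders by an arbitrary fixed input matrix, at the cost of a factor of at most four. Second, we show that a highly connected part of the graph, namely a bramble of order $48k(k+1)$, produces nullity $k$. This step avoids the directed grid theorem [12], for which a recent polynomial bound has exponent 92 [13]. Third, if there is no such bramble, we split the graph repeatedly and build null vectors block by block.

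Section II formulates the problem, and Section III collects the required notions. Section IV contains the main result and some special cases. Section V concludes the paper.

## II. Problem formulation and motivation

Let $G=(V,E)$ be a simple directed graph. Its *qualitative class* is
$$\mathcal Q(G)=\{X\in\mathbb R^{V\times V}:\text{ for }u\ne v,\ X_{vu}\neq0\iff(u,v)\in E\}.$$
A *sign class* is a subset of $\mathcal Q(G)$ obtained by prescribing the sign of $X_{vu}$ for some arcs $(u,v)$, possibly none or all. The diagonal remains free. If both $E$ and the prescription are symmetric, the symmetric members form a *symmetric sign class*. Throughout, $\mathcal Q'$ denotes a class of either kind.

For $V_L\subseteq V$, let $U$ have the unit vectors $e_v$, $v\in V_L$, as columns. We say that $V_L$ *controls* a set of matrices if $(X,U)$ is controllable for every $X$ in that set. The least size of such a leader set is denoted by $\ell_{\min}(\mathcal Q')$ for a class, and by $\ell_{\min}(X)$ for one matrix. Let $M(\mathcal Q')$ be the largest nullity in $\mathcal Q'$, and put $M(G)=M(\mathcal Q(G))$. The Hautus test gives
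$$M(\mathcal Q')\le\max_{X\in\mathcal Q'}\ell_{\min}(X)\le\ell_{\min}(\mathcal Q').\tag{1}$$

The middle term is the worst-case number of leaders when the weights are known before the leaders are chosen. The last term is the number needed when they are not. We want to know how far apart these quantities can be.

The maximum over $X$ cannot be dropped, although the discussion of special cases in [1] suggests otherwise. The complete graph has $Z(G)=n-1$, yet one leader controls $\operatorname{diag}(1,\dots,n)+\mathbf 1\mathbf 1^\top$, since none of its eigenvectors has a zero entry. Even with the maximum, equality can fail.

**Example II.1.** Take the cycle $c_1,\dots,c_5$, attach a leaf $l_i$ to each $c_i$, and use arcs in both directions. A chain of forces contains at most two leaves, so $Z(G)\ge3$. Let $X\in\mathcal Q(G)$, and let $d_i$ be its diagonal entry at $l_i$.

A left eigenvector vanishing at $l_1,l_2$ also vanishes at $c_1,c_2,c_3,c_5$. It is then nonzero at $c_4,l_3,l_5$, and the equations at the leaves give $d_3=d_5\ne d_4$. This cannot hold for all five rotations of the indices. Hence $\ell_{\min}(X)\le2$ for every $X\in\mathcal Q(G)$.

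## III. Zero forcing sets, balanced vectors, and brambles

Color the vertices black or white. A black vertex with exactly one white out-neighbor *forces* that neighbor to become black. A set is a *zero forcing set* if repeated forcing, starting from it, makes every vertex black. By [1], these are exactly the sets that control $\mathcal Q(G)$. Thus $\ell_{\min}(\mathcal Q(G))=Z(G)$.

For sign classes we work with vectors instead. Call $y\in\mathbb R^V$ *balanced* if $y^\top X=0$ for some $X\in\mathcal Q'$. The next lemma adapts arguments of [1].

**Lemma III.1.**

1. *A vector $y$ is balanced if and only if the following holds at every $u$ with $y_u=0$: either $y$ vanishes on all out-neighbors of $u$, or there are distinct out-neighbors $v,v'$ for which the prescription allows $y_vX_{vu}>0>y_{v'}X_{v'u}$. In particular, being balanced depends only on the signs of the entries.*
2. *If $y$ and $y'$ are balanced, then so is $y+\varepsilon y'$ whenever $|\varepsilon|$ is sufficiently small.*
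3. *A set controls $\mathcal Q'$ if and only if no nonzero balanced vector vanishes on it.*

**Proof.** The condition in 1 is clearly necessary. If it holds, choose the entries $X_{vu}$ with $y_u=0\ne y_v$ so that $(y^\top X)_u=0$ whenever $y_u=0$. No two of these entries are transposes of each other, so symmetry can be maintained. Fill in the other off-diagonal entries admissibly, and solve the remaining equations by means of the diagonal.

Statement 2 follows from 1, because $y+\varepsilon y'$ has the signs of $y$ on the support of $y$ and those of $\varepsilon y'$ elsewhere.

For 3, a nonzero balanced vector vanishing on the leaders violates the Hautus test. Conversely, let $z$ be a left eigenvector of $X\in\mathcal Q'$ vanishing on the leaders. For a suitable real $\alpha$, the vector $y=\operatorname{Re}z+\alpha\operatorname{Im}z$ has the same support as $z$. Then $(y^\top X)_u=0$ whenever $y_u=0$, and changing the diagonal shows that $y$ is balanced. ∎

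Paths are directed, need not be induced, and are identified with their vertex sets. Disjoint paths are vertex-disjoint. A *bramble* is a nonempty family of pairwise intersecting vertex sets, each inducing a strongly connected subgraph. A *cover* is a set meeting every member, and the *order* of the bramble is the least size of a cover. Brambles are the usual obstructions to small directed treewidth [12], [14].

We use the following facts from [15].

- **Menger's theorem.** The largest number of disjoint paths from $A$ to $A'$ equals the least size of a vertex set meeting all such paths. When either set is fixed, this number is a matroid rank function of the other.
- **Matroid intersection.** Two matroids on $N$, with rank functions $r$ and $r'$, have a common independent set of size $\min_{A\subseteq N}(r(A)+r'(N\setminus A))$.
- **Matroid union.** The unions of two independent sets of a matroid with rank function $r$ form a matroid with rank function $r_2(C)=\min_{C'\subseteq C}(|C\setminus C'|+2r(C'))$.

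To handle signs, we need two results on finite simplicial complexes. Connectivity is topological here, and $(-1)$-connected means nonempty.

- **Aharoni–Berger theorem** [16]. Let $\Delta$ be a complex and $r$ a matroid rank function on the same set $N$. Suppose that the induced complex $\Delta[N\setminus C]$ is $(r(N)-r(C)-2)$-connected for every proper flat $C$. Then some face of $\Delta$ is a basis.
- **Nerve theorem** [17]. Let a complex be covered by subcomplexes such that every nonempty intersection of $q\ge1$ of them is $(n-q+1)$-connected. Then the complex is $n$-connected if and only if the nerve of the cover is.

Following Barmak, call $\Delta$ *$t$-conic* if, for every set $A$ of at most $t$ vertices, there is a vertex $v$ such that $\sigma\cup\{v\}\in\Delta$ for all faces $\sigma\subseteq A$. The next fact is of a familiar type (see [16], [18]), and we include the usual nerve argument.

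**Lemma III.2.** *For $n\ge-1$, a $(2n+2)$-conic complex is $n$-connected.*

**Proof.** The case $n=-1$ is immediate. For $n\ge0$, cover the complex by its closed vertex stars, which are contractible. Let $2\le q\le n+1$. The intersection of the stars of $v_1,\dots,v_q$ is $(2n+2-q)$-conic, as one sees by applying the definition to $A\cup\{v_1,\dots,v_q\}$. By induction it is $(n-q+1)$-connected. For larger $q$, nothing beyond nonemptiness is required. Any $n+2$ stars share a vertex, so the nerve has a complete $(n+1)$-skeleton and is $n$-connected. ∎

## IV. Maximum nullity and controllability

For $D\subseteq V$, let $\mathcal Q'[D]$ be the set of principal submatrices on $D$ of the members of $\mathcal Q'$. For $t\ge1$, define $b_t(D)$ as the least number of columns of a real matrix $B$ such that
$$\begin{bmatrix}X&B\end{bmatrix}\text{ has left nullity less than }t\text{ for all }X\in\mathcal Q'[D].$$
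The matrix $B$ may have no columns, and $b_t(\varnothing)=0$. We write $b=b_1$. Clearly $b(V)\le\ell_{\min}(\mathcal Q')$.

### A. From input matrices to leaders

We first show that an arbitrary fixed input matrix has little advantage over leaders.

**Lemma IV.1.** *If $\mathcal Q'=\mathcal Q(G)$, then $b(V)=Z(G)$.*

**Proof.** Let $B$ attain $b(V)$. The space $L_0=\{y:y^\top B=0\}$ has dimension $m\ge|V|-b(V)$ and contains no nonzero balanced vector.

For $i=1,\dots,m$, let $F_i$ be the union of the supports of the vectors in $L_{i-1}$. Some vector of $L_{i-1}$ has support $F_i$. By Lemma III.1, some $u_i\notin F_i$ has exactly one out-neighbor $v_i$ in $F_i$. Put $L_i=\{y\in L_{i-1}:y_{v_i}=0\}$, which has dimension $m-i$.

The vertices $v_i$ are distinct, and $\{v_i,\dots,v_m\}\subseteq F_i$. If only $v_1,\dots,v_m$ are white initially, then $u_i$ can force $v_i$ for $i=1,\dots,m$ in turn. Hence $Z(G)\le b(V)$. ∎

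**Lemma IV.2.** *For every class $\mathcal Q'$, we have $\ell_{\min}(\mathcal Q')\le4b(V)$.*

**Proof.** Let $B$ attain $b(V)$, and let $r(C)$ be the rank of the rows of $B$ indexed by $C$. For $A\subseteq V$, let $F(A)$ be the union of the supports of the balanced vectors vanishing on $A$. By Lemma III.1, $F(A)$ is the support of a single balanced vector.

Choose $A_0$ minimizing $|A_0|+4r(F(A_0))$. Comparison with the empty set gives $|A_0|\le4b(V)$. It suffices to show that $N=F(A_0)$ is empty. Suppose it is not. No nonzero balanced vector annihilates $B$, so $\rho=r(N)$ is positive.

Write $F'(A)=F(A_0\cup A)$. By minimality, $F'(A)\subseteq C$ implies $|A|\ge4(\rho-r(C))$. Let $r_2$ be the rank function of the union of two copies of the row matroid on $N$. Then
$$F'(A)\subseteq C\subseteq N\quad\Longrightarrow\quad|A|\ge4\rho-2r_2(C).\tag{2}$$
Indeed, let $C'$ attain the minimum defining $r_2(C)$. Since $F'(A\cup(C\setminus C'))\subseteq C'$, we have $|A|+|C\setminus C'|\ge4(\rho-r(C'))$, which gives (2). Taking $A=\varnothing$ and $C=N$ shows that $r_2(N)=2\rho$.

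Call a subset of $N$ *free* if it has an ordering $a_1,\dots,a_m$ with $a_i\in F'(\{a_1,\dots,a_{i-1}\})$ for all $i$. Since $F'$ is decreasing, the free sets form a complex $\Delta$.

Let $C$ be a proper flat for $r_2$, and put $d=2\rho-r_2(C)$. If $A\subseteq N\setminus C$ and $|A|\le2d-2$, then (2) provides a vertex in $F'(A)\setminus C$. This vertex can be appended to every free subset of $A$. Thus $\Delta[N\setminus C]$ is $(2d-2)$-conic, and hence $(d-2)$-connected.

By the Aharoni–Berger theorem, some free set $A=\{a_1,\dots,a_m\}$ is the union of two disjoint bases of the row matroid on $N$. Each row indexed by $A$ is then a combination of the others. Consequently, there is a vector $c$ with support exactly $A$ and $c^\top B=0$.

Let $y^i$ be a balanced vector with support $F'(\{a_1,\dots,a_{i-1}\})$. Start with $\pm y^m$ and add successively smaller nonzero multiples of $y^{m-1},\dots,y^1$. The entry at $a_i$ first becomes nonzero when $y^i$ is added, so its sign can be chosen freely. We obtain a balanced vector $y$ with support $N$ whose signs on $A$ are those of $c$.

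Since $A$ spans $N$, there is a vector $y'$ supported in $A$ with $(y+y')^\top B=0$. For large $\tau$, the vector $y+y'+\tau c$ has the same signs as $y$. It is therefore nonzero and balanced, and it annihilates $B$. This is a contradiction. ∎

### B. Graphs with a large bramble

Next, we describe a structure that produces a large nullity.

**Definition IV.3.** A *fan system of order $k$* consists of disjoint paths $T_1,\dots,T_k$ with initial vertices $s_1,\dots,s_k$, together with distinct vertices $p_1,\dots,p_k$ in $O=V\setminus\bigcup_iT_i$, such that:

- $(p_i,s_i)\in E$ for every $i$;
- for every $i$ and every $x\in T_i$, there are $k$ disjoint paths from $T_i\setminus\{x\}$ to $\{p_1,\dots,p_k\}$ whose vertices, except the first, lie in $O$.

Paths chosen for different pairs $(i,x)$ may intersect arbitrarily. This freedom is what permits a quadratic bound.

In the next proof, the path meeting all members of a bramble comes from [12], and the use of a minimum cover follows Reed [14]. Growing a subgraph until it cannot be cheaply separated from a bramble is a known device for undirected graphs [19].

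**Lemma IV.4.** *If $G$ has a bramble of order $N\ge48k(k+1)$, then it has a fan system of order $k$.*

**Proof.** For $Y\subseteq V$, all members disjoint from $Y$ lie in one strong component of $G-Y$. Denote it by $\beta(Y)$, and put $\beta(Y)=\varnothing$ if $Y$ is a cover. Enlarging $Y$ can only shrink $\beta(Y)$.

*Step 1: a well-connected set on a path.* Among the paths that meet some member $K$ exactly in their last vertex, take a longest one, $P$. If $P$ missed a member $K'$, we could extend it inside $K$ until it first meets $K'$, contrary to its choice. Thus $P$ is a cover.

Let $W_0$ be a minimum cover. For every $Y$, the set $Y\cup(W_0\cap\beta(Y))$ is a cover. Hence $|W_0\setminus\beta(Y)|\le|Y|$.

For $A\subseteq P$, let $r^+(A)$ and $r^-(A)$ be the largest numbers of disjoint paths from $A$ to $W_0$ and from $W_0$ to $A$. A set meeting all paths from $A$ to $W_0$ meets every member that meets $A$. The same holds in the reverse direction. Menger's theorem gives $r^+(A)+r^-(P\setminus A)\ge N$. By matroid intersection, there is a set $W\subseteq P$ of size $N$ with $N$ disjoint paths to $W_0$ and $N$ disjoint paths from $W_0$.

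A vertex of $W$ lies in $\beta(Y)$ if both of its paths avoid $Y$ and both have their other end in $\beta(Y)$. Each of these four requirements fails for at most $|Y|$ vertices. Therefore
$$|W\setminus\beta(Y)|\le4|Y|\qquad\text{for all }Y\subseteq V.\tag{3}$$
Cut $P$ into disjoint subpaths $P_1,\dots,P_{2k}$, each containing at least $24(k+1)$ vertices of $W$.

*Step 2: growing the paths.* Consider nonempty final segments $T_i$ of $P_i$ and sets $Y_i\subseteq V$ with $|Y_i|\le k+1$. Put $T=\bigcup_iT_i$ and $Y=\bigcup_iY_i$. An *escape from $T_i$ past $Y'$* is a path that starts in $T_i$, has no other vertex in $T$, avoids $Y'$, and ends in a member disjoint from $T\cup Y'$. Call the configuration *admissible* if:

(i) for each $i$, there is no escape from $T_i$ past $Y_i$;

(ii) some member is disjoint from $T\cup Y$.

Taking both $T_i$ and $Y_i$ to consist of the last vertex of $P_i$ is admissible. Every admissible configuration satisfies
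$$\beta(Y)\cap T=\varnothing.\tag{4}$$
Otherwise, a path in $\beta(Y)$ would lead from $T$ to the member in (ii). Its part starting at its last vertex in $T$ would violate (i).

Fix an admissible configuration with $|T|$ maximum. We claim that
$$T_i\ne P_i,\ |Y'|\le k\quad\Longrightarrow\quad\text{there is an escape from }T_i\text{ past }Y'.\tag{5}$$
If not, let $p$ be the vertex preceding $T_i$ on $P_i$. Add $p$ to $T_i$, and replace $Y_i$ by $Y'\cup\{p\}$. Condition (i) is preserved: an escape from the new $T_i$ cannot start at $p$, and enlarging $T$ only restricts the other escapes.

Moreover, $|Y\cup Y'\cup\{p\}|\le(2k+1)(k+1)<N$, so some member avoids this set. By (4), it also avoids $T$. Thus (ii) is preserved, contradicting maximality.

*Step 3: selecting $k$ paths.* Choose $Y^+\supseteq Y$ maximizing $|W\setminus\beta(Y^+)|-8|Y^+|$. Comparison with $Y$, together with (3), gives $|Y^+|\le2|Y|$. Hence
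$$|W\setminus\beta(Y^+)|\le8|Y|\le16k(k+1).$$
If $P_i$ contains at most $8k$ vertices of $W\cap\beta(Y^+)$, then it contains more than $16(k+1)$ vertices of $W\setminus\beta(Y^+)$. This happens for fewer than $k$ indices. After renumbering, each of $P_1,\dots,P_k$ contains more than $8k$ vertices of $W\cap\beta(Y^+)$. For these indices, $T_i\ne P_i$ by (4). Let $p_i$ precede $T_i$ on $P_i$.

Fix $i\le k$, a vertex $x\in T_i$, and a set $C$ with $|C|<k$. By Menger's theorem, it remains to find a path from $T_i$ to $\{p_1,\dots,p_k\}$ that avoids $Y'=C\cup\{x\}$ and has only its first vertex in $T$.

Choose $j\le k$ with $P_j\cap C=\varnothing$. By the choice of $Y^+$, at most $8k$ vertices of $W\cap\beta(Y^+)$ lie outside $\beta'=\beta(Y^+\cup Y')$. Thus $P_j$ meets $\beta'$. The set $\beta'$ avoids $T\cup Y'$ and, being nonempty, contains a member.

By (5), there is an escape from $T_i$ past $Y'$. It ends in a member $K$ disjoint from $T\cup Y'$, and $K$ meets $\beta'$. Follow the escape, continue inside $K\cup\beta'$ to a vertex of $P_j\cap\beta'$, and then follow $P_j$ to $p_j$. This walk contains the required path. ∎

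We now turn fan systems into matrices. The perturbation step is the transversality method of Colin de Verdière [10]. The relation between disjoint paths and generic rank is standard for structured systems [20].

**Lemma IV.5.** *If $G$ has a fan system of order $k$, then every sign class of $G$ contains a matrix with nullity at least $k$ and no zero diagonal entry.*

**Proof.** Put $T=\bigcup_iT_i$ and $S=\{s_1,\dots,s_k\}$. For a matrix $A$ supported on the diagonal and the arcs, consider
$$\Theta_i=A_{SO}A_{OO}^{-1}A_{OT_i}.$$
Given $x\in T_i$, put ones on the diagonal, on the arcs $(p_j,s_j)$, and on the arcs of the $k$ paths in Definition IV.3. Put zeros elsewhere. The columns of $\Theta_i$ indexed by the starting vertices then form a signed permutation matrix. Hence some $k\times k$ minor of $\Theta_i$ avoiding column $x$ is a nonzero rational function of $A$.

The sign class is open in the space of these matrices. We may therefore fix $A$ in the class, with nonzero diagonal and $A_{OO}$ invertible, such that each $\Theta_i$ has rank $k$ after deletion of any one column. Its kernel lies in no coordinate hyperplane, and so contains a vector $\xi_i^0$ with no zero entry.

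For $\xi=(\xi_1,\dots,\xi_k)\in\mathbb R^T$ near $\xi^0$, obtain $X(\xi,\varepsilon)$ from $A$ as follows.

- For $v\in T\setminus S$ with predecessor $v^-$, keep $A_{vv^-}$, replace the diagonal entry by $-A_{vv^-}\xi(v^-)/\xi(v)$, and multiply the rest of row $v$ by $\varepsilon$.
- Multiply the block $A_{ST}$ by $\varepsilon$.

For $\varepsilon>0$, this matrix belongs to the class and has nonzero diagonal. At $\varepsilon=0$, its principal submatrix on $V\setminus S$ is block triangular and invertible. The corresponding $k\times k$ Schur complement $\Phi(\xi,\varepsilon)$ is thus smooth near $(\xi^0,0)$.

Column $i$ of $\Phi$ is $(Xz)_S$, where $z_S=e_i$ and $(Xz)_{V\setminus S}=0$. At $\varepsilon=0$, the vector $z$ equals $\xi_i/\xi(s_i)$ on $T_i$, vanishes on the other paths, and satisfies $z_O=-A_{OO}^{-1}A_{OT}z_T$. Therefore
$$\Phi(\xi,0)e_i=-\Theta_i\xi_i/\xi(s_i).$$
So $\Phi(\xi^0,0)=0$, and the derivative with respect to $\xi$ is surjective there. By the implicit function theorem, $\Phi(\xi,\varepsilon)=0$ has a solution near $\xi^0$ for small $\varepsilon>0$. The resulting matrix has nullity $k$. ∎

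For symmetric classes, we use successive orthogonal choices in the manner of Lovász, Saks and Schrijver [21].

**Lemma IV.6.** *If $G$ has a fan system of order $4k$, then every symmetric sign class of $G$ contains a matrix of nullity at least $k$.*

**Proof.** Let $i\ne j$. Join the path from $T_i$ to each $p_l$ with the reverse of the path from $T_j$ to $p_l$. This gives $4k$ walks, and no vertex lies on more than two. By Menger's theorem, there are $2k$ disjoint paths from $T_i$ to $T_j$, each with nonempty interior contained in $O$.

Retain only $T_1,\dots,T_k$, and redefine $T$, $S$ and $O=V\setminus T$ accordingly. For a generic $A$ in the class, each off-diagonal block $\Gamma_{ij}$ of
$$\Gamma=A_{TO}A_{OO}^{-1}A_{OT}$$
has rank at least $2k$. To see this, evaluate at the symmetric matrix with ones on the edges of the $2k$ paths, threes on the diagonal, and zeros elsewhere. The ends of the paths then index a nonsingular diagonal submatrix of $\Gamma_{ij}$. Fix such a generic $A$.

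Choose $\xi_j^0\in\mathbb R^{T_j}$ for $j=1,\dots,k$ in turn, subject to two requirements:

- $\xi_j^0$ has no zero entry and is orthogonal to $\Gamma_{jl}\xi_l^0$ for all $l<j$;
- for each $i>j$ and $v\in T_i$, the vectors $e_v,\Gamma_{i1}\xi_1^0,\dots,\Gamma_{ij}\xi_j^0$ are independent.

At step $j$, orthogonality defines a space $L$ of codimension $j-1$. By the previous step, $L$ lies in no coordinate hyperplane. Also $\dim\Gamma_{ij}L\ge2k-j+1>j$. Hence the excluded choices lie in finitely many proper subspaces of $L$, and the construction continues.

Let $J(\xi)$ be the symmetric matrix on $T$ whose off-diagonal entries agree with $A$ on the edges of the paths $T_i$ and vanish elsewhere. Its diagonal is determined by $J(\xi)\xi=0$. Let $H$ carry the entries of $A$ on the other edges inside $T$. Obtain $X$ by replacing $A_{TT}$ with
$$\varepsilon^{-1}J(\xi)+\varepsilon H+\sum_i\delta_ie_{s_i}e_{s_i}^\top.$$
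For $\varepsilon>0$, the matrix $X$ is in the class. Its nullity is that of $\varepsilon^{-1}J+R$, where $R=\varepsilon H+\sum_i\delta_ie_{s_i}e_{s_i}^\top-\Gamma$.

Let $\Xi$ have the vectors $\xi_i$, extended by zero, as columns. Let $\Pi$ have the unit vectors of $T\setminus S$ as columns. Then $[\Xi\ \Pi]$ is invertible and $J\Xi=0$. Since $J$ consists of $k$ singular irreducible tridiagonal blocks, it has nullity $k$. Hence $\Pi^\top J\Pi$ is invertible. For small $\varepsilon>0$, the nullity of $X$ is therefore that of
$$\Phi=\Xi^\top R\Xi-\varepsilon\,\Xi^\top R\Pi\bigl(\Pi^\top(J+\varepsilon R)\Pi\bigr)^{-1}\Pi^\top R\Xi.$$

This symmetric matrix is smooth at $\varepsilon=0$, where
$$\Phi_{ij}=-\xi_i^\top\Gamma_{ij}\xi_j\quad(i\ne j),\qquad\Phi_{ii}=\delta_i\xi(s_i)^2-\xi_i^\top\Gamma_{ii}\xi_i.$$
It vanishes at $\xi^0$ for a suitable $\delta$. The entries $\Phi_{i1},\dots,\Phi_{ii}$ depend only on the variables with index at most $i$, and their derivative with respect to $(\xi_i,\delta_i)$ has rank $i$. The full derivative is thus onto the symmetric matrices. The implicit function theorem gives $\Phi=0$ for some small $\varepsilon>0$. ∎

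### C. Graphs without a large bramble

A *split* of $D\subseteq V$ is a partition $(D_1,Y,D_2)$ of $D$, with empty parts allowed, such that no arc leads from $D_2$ to $D_1$. There may be arbitrarily many arcs in the other direction, so the nullities of the two blocks need not add. The parameters $b_t$ account for this.

**Lemma IV.7.** *Every split satisfies:*

1. $b(D)\le b(D_1)+b(D_2)+|Y|$;
2. $b(D_i)\le b(D)+|Y|$ *for* $i=1,2$;
3. $b_t(D)\ge\min\{b_{t_1}(D_1),\,b_{t_2}(D_2)-t\}-|Y|$ *if* $t=t_1+t_2$ *and* $t_1,t_2\ge1$.

**Proof.** For 1, let $B_i$ attain $b(D_i)$, and take $B=\operatorname{diag}(B_1,I_Y,B_2)$. A left null vector of $[X\ B]$ vanishes first on $Y$, then on $D_2$, and finally on $D_1$.

Now let $B$ be any matrix with rows indexed by $D$ and with $j$ columns. Fix the entries of $X$ outside the diagonal blocks $X_{11}$ and $X_{22}$ belonging to $D_1$ and $D_2$. Left null vectors of $[X\ B]$ that vanish on $Y$ correspond to those of
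$$\begin{bmatrix}X_{11}&C_1&0\\X_{21}&C_2&X_{22}\end{bmatrix},$$
where $C_1$ and $C_2$ are fixed and have $j+|Y|$ columns.

Choose $X_{11}$ to maximize the left nullity $n_1$ of $[X_{11}\ C_1]$. Let the $j+|Y|+n_1$ columns of $R$ form a basis of its right kernel. A vector on $D_2$ extends to a left null vector of the displayed matrix exactly when it annihilates both $X_{22}$ and $[X_{21}\ C_2]R$. Choose $X_{22}$ to maximize the dimension $n_2$ of the space of such vectors. Then $[X\ B]$ has left nullity at least $n_1+n_2$, and for every $s\ge1$,
$$j+|Y|<b_s(D_1)\Rightarrow n_1\ge s,\qquad j+|Y|+n_1<b_s(D_2)\Rightarrow n_2\ge s.\tag{6}$$

If $B$ attains $b(D)$, then $n_1=n_2=0$, and (6) gives 2. If $B$ attains $b_t(D)$, then $n_1+n_2<t$. Thus $n_1<t$, and either $n_1<t_1$ or $n_2<t_2$. Now (6) gives 3. ∎

**Lemma IV.8.** *Suppose that every bramble of $G$ has order at most $w$. If $b(D)>3w$, then $D$ has a split with $|Y|\le2w$ and $b(D_i)\ge b(D)/3-w$ for $i=1,2$.*

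**Proof.** Put $\lambda=b(D)/3-w>0$, and suppose that no such split exists. For each $Y\subseteq D$ with $|Y|\le2w$, order the strong components of $G[D\setminus Y]$ so that arcs between them go forward. By Lemma IV.7, $b(D\setminus Y)\ge\lambda$.

Let $\gamma(Y)$ be the first component whose union with the earlier ones has $b\ge\lambda$. Let $D^-$ and $D^+$ be the unions of the earlier and later components. Then $b(D^-)<\lambda$ by choice, and $b(D^+)<\lambda$ by our supposition. Two applications of Lemma IV.7(1) give
$$b(\gamma(Y))>b(D)-2w-2\lambda=\lambda+w.\tag{7}$$

Let $Y,Y'\subseteq D$ have size at most $w$, and put $K=\gamma(Y\cup Y')$. If $K\not\subseteq\gamma(Y)$, then $K$ lies in one of the sets $D^\pm$ belonging to $Y$, and it is a strong component of $G[D^\pm\setminus Y']$. Two applications of Lemma IV.7(2) give $b(K)\le b(D^\pm)+w<\lambda+w$. This contradicts (7) for $Y\cup Y'$.

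Hence $K\subseteq\gamma(Y)$, and likewise $K\subseteq\gamma(Y')$. The sets $\gamma(Y)$ with $|Y|\le w$ therefore form a bramble. Any set $Y\subseteq V$ of size at most $w$ misses the member $\gamma(Y\cap D)$. So the order exceeds $w$, a contradiction. ∎

From now on, write
$$\varphi(m)=(m+1)^3\log_2(m+1).$$

**Lemma IV.9.** *We have $b(V)\le2^{10}\varphi(M(\mathcal Q'))$ for a sign class, and $b(V)\le2^{14}\varphi(M(\mathcal Q'))$ for a symmetric sign class.*

**Proof.** Put $k=M(\mathcal Q')+1$, so that $b_k(V)=0$. We may assume $k\ge2$. Let $w=48k(k+1)$ for a sign class, and $w=768k(k+1)$ for a symmetric one. By Lemmas IV.4–IV.6, every bramble has order at most $w$. Set
$$\theta=3w\log_{3/2}k+1,\qquad\alpha=3\theta+5w.$$
We prove by induction on $t\le k$ that
$$b(D)\ge\theta,\quad b(D)+2w\ge\alpha(t-1)\quad\Longrightarrow\quad b_t(D)\ge\theta-3w\log_{3/2}t.\tag{8}$$

The case $t=1$ is immediate. For $t\ge2$, we have $b(D)\ge3\theta+3w$. The split given by Lemma IV.8 then satisfies $b(D_i)\ge\theta$. Let $m_i$ be the largest integer with $b(D_i)+2w\ge\alpha(m_i-1)$. Then
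$$\alpha m_i>b(D_i)+2w\ge\tfrac13\bigl(b(D)+2w\bigr).$$
Lemma IV.7(1) also gives $\alpha(m_1+m_2)>b(D)+2w$. By integrality, $m_i\ge\lceil t/3\rceil$ and $m_1+m_2\ge t$.

Since $2\lceil t/3\rceil\le t$, we can write $t=t_1+t_2$ with $\lceil t/3\rceil\le t_i\le m_i$. In particular $t_i\le2t/3$. Induction yields
$$b_{t_i}(D_i)\ge\theta-3w\log_{3/2}t+3w.$$
As $t+|Y|\le3w$, Lemma IV.7(3) proves (8).

For $D=V$ and $t=k$, the conclusion of (8) reads $b_k(V)\ge1$, which is false. So one of the hypotheses fails, and in either case
$$b(V)<\alpha(k-1)\le21\,w\,(k-1)\log_2k.$$
The claims follow from $21\cdot48<2^{10}$ and $(k-1)k(k+1)<k^3$. ∎

### D. The main result

Combining (1) with Lemmas IV.1, IV.2 and IV.9 proves the following theorem.

**Theorem IV.10.** *Let $G$ be a simple directed graph. All classes below consist of real matrices with unconstrained diagonal.*

1. $M(G)\le Z(G)\le2^{10}\varphi(M(G))$.
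2. *Every sign class $\mathcal Q'$ of $G$ satisfies* $M(\mathcal Q')\le\ell_{\min}(\mathcal Q')\le2^{12}\varphi(M(\mathcal Q'))$.
3. *Every symmetric sign class $\mathcal Q'$ of $G$ satisfies* $M(\mathcal Q')\le\ell_{\min}(\mathcal Q')\le2^{16}\varphi(M(\mathcal Q'))$.

A matrix controllable with $m$ inputs has nullity at most $m$. We therefore obtain an answer to the question of Section II.

**Corollary IV.11.** *Let $\mathcal Q'$ be a sign class or a symmetric sign class. Suppose that each $X\in\mathcal Q'$ is controllable with some input matrix having at most $m$ columns, which may depend on $X$. Then one set of at most $2^{16}\varphi(m)$ leaders controls all of $\mathcal Q'$.*

**Remark IV.12.** The class $\mathcal Q_{ss}$ of [1] is the union of the symmetric class with positive weights and its negative. Negation changes neither nullity nor controllability, so statement 3 holds for $\mathcal Q_{ss}$ as well.

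### E. Special cases

We begin with consensus networks, in which the diagonal is determined by the weights. Let $\mathcal Q_+(G)$ be the sign class with all arcs positive. The negatives of the weighted Laplacians of $G$ form the set
$$\mathcal L(G)=\{X\in\mathcal Q_+(G):X\mathbf 1=0\}.$$
Opposite arcs may have different weights.

**Proposition IV.13.** *Let $\mu$ be the largest geometric multiplicity of an eigenvalue of a matrix in $\mathcal L(G)$. Then*
$$\mu\le\ell_{\min}(\mathcal L(G))\le2^{12}\varphi(2\mu).$$

**Proof.** The lower bound is the Hautus test. For the upper bound, it suffices by Theorem IV.10 to show that $M=M(\mathcal Q_+(G))$ is at most $2\mu$.

Suppose that $r$ strong components have no entering arc. For any matrix in $\mathcal L(G)$, each of them supports a left null vector. Thus $\mu\ge r$.

Choose one vertex in each such component, and let $d(v)$ be the distance from the chosen set to $v$. Take $X\in\mathcal Q_+(G)$ of nullity $M$, and replace its diagonal entries at the chosen vertices by $1$. The resulting matrix $X'$ has nullity at least $M-r$. For $p_v=\varepsilon^{d(v)}$ with $\varepsilon>0$ small, every entry of $X'p$ is positive. Hence
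$$\operatorname{diag}(X'p)^{-1}X'\operatorname{diag}(p)-I$$
belongs to $\mathcal L(G)$, and its eigenspace for $-1$ has dimension at least $M-r$. Therefore $2\mu\ge M$. ∎

The next consequence concerns zero–nonzero patterns, in which every position is specified as zero or nonzero. A *triangle* is a square subpattern that becomes triangular with nonzero diagonal after permuting rows and columns. Its order is a lower bound on the minimum rank [8].

**Proposition IV.14.** *If an $n\times n$ zero–nonzero pattern has minimum rank $n-m$ over $\mathbb R$, then it contains a triangle of order at least $n-m-2^{10}\varphi(2m)$.*

**Proof.** Choose as many nonzero positions as possible with no two in the same row or column. Their number is $n-d$ with $d\le m$, and we may assume it is positive. Keep their rows and columns, and permute these positions onto the diagonal. The remaining pattern describes the matrices in $\mathcal Q(G)$ with nonzero diagonal, for some graph $G$. Each has rank at least $n-m-2d$, and thus nullity at most $2m$.

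The proof of Lemma IV.9 applies to this family. Indeed, Lemma IV.5 produces a nonzero diagonal, and Lemmas IV.7 and IV.8 use only that different blocks can be chosen independently. Hence $b(V)\le2^{10}\varphi(2m)$ for this family.

Now repeat the construction in Lemma IV.1. A vector with support $F_i$ annihilates some matrix of the family unless some column $u_i$ has exactly one nonzero position in the rows $F_i$. Let $v_i$ be the row of that position. Then position $(v_i,u_i)$ is nonzero, while $(v_l,u_i)$ is zero for $l>i$. This gives a triangle of order at least $n-d-b(V)$. ∎

Finally, for acyclic graphs no brambles are needed, and the bound becomes quadratic.

**Proposition IV.15.** *If $G$ has no directed cycle, then $Z(G)\le M(G)(M(G)+3)/2$.*

**Proof.** Order the vertices so that all arcs go forward. By Lemma IV.7(1), adding a vertex to a set increases $b$ by at most one. Cut off consecutive intervals $I_1,I_2,\dots$ with $b(I_i)=i$ for as long as possible. If there are $m$ intervals, the remainder has $b\le m$. Lemmas IV.1 and IV.7(1) give $Z(G)\le m(m+3)/2$.

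Apply the construction leading to (6), with $j=0$ and $Y=\varnothing$. It shows inductively that some matrix on $I_1\cup\dots\cup I_i$ has nullity at least $i$. Left null vectors on an initial interval extend by zero to the whole graph. Hence $M(G)\ge m$. ∎

## V. Conclusion

For matrices with free diagonal on a directed graph, the number of leaders needed for all weights is bounded by a polynomial in the number of inputs needed for the worst single choice of weights. This remains true under sign prescriptions and under symmetry, and it extends to directed Laplacians with positive weights. In matrix terms, the zero forcing number and the maximum nullity of a directed graph determine each other up to a polynomial.

We do not claim that the exponent three or the logarithmic factor is optimal. The class of symmetric Laplacians is not covered, because the scaling in Proposition IV.13 does not preserve symmetry.
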